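# Clipping and Renormalizing in Predictive Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods on the simplex are often run with a shortcut in place of the projection: negative entries are set to zero and the rest are rescaled to sum to one. Ravier and Tarokh use this shortcut when they apply predictive online gradient descent to Markowitz portfolios. We ask what the resulting method computes. With $n$ assets, a binding budget, and condition number below $(\sqrt n+1)/(\sqrt n-1)$, it tracks a ridge-regularized portfolio. This threshold is exact. It is the first of a sequence of exact thresholds, given by Chebyshev polynomials, at which new unstable directions can appear. With enough assets the method is computationally universal. For every condition number above one and every admissible step size, there is a fixed Markowitz problem on which it is undecidable whether a given start leads to bounded regret. We also give a three-asset problem on which the method diverges from every start except the optimum, however small the step.

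## I. Introduction

Online convex optimization (OCO) models repeated decisions under changing costs, and portfolio selection is one of its standard applications [6]. At time $t$ a player holds a point $x_t$ of a convex set and pays $f_t(x_t)$. Our convex set is the simplex $\Delta=\{x\in\mathbb R^n: x\ge0,\ \mathbf 1^\top x=1\}$, with $n\ge2$. If $x_t^*$ minimizes $f_t$ over $\Delta$, the dynamic regret is

$$\mathbf{Reg}_D=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

Ravier and Tarokh [10] consider costs $f_t=f(\cdot,\theta_t)$ and descend along the gradient at a predicted parameter. For smooth, strongly convex costs, they bound the regret by the movement of the minimizers plus the prediction error. As in [9], [14], the proof rests on the fact that a projected gradient step is a contraction. Their portfolio experiment [10, Section V-C], however, replaces the projection by the following map.

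**Definition 1.** Let $y_+$ be the entrywise positive part of $y$. If $y_+\neq0$, the *clipped and renormalized* vector is $\mathcal N(y)=y_+/\mathbf 1^\top y_+$.

The Euclidean projection onto $\Delta$ is $(y-s\mathbf 1)_+$ for a suitable scalar $s$. So one map restores the budget by subtraction and the other by division. We study what this difference does to descent, with the following objective as the main case.

**Example 1.** A *Markowitz problem* [7] with covariance $\Sigma\succ0$, mean returns $\mu$ and risk tolerance $\tau>0$ has cost

$$f(x)=x^\top\Sigma x-\tau\mu^\top x=\tfrac12x^\top Ax-b^\top x .$$

Every positive definite $A$ and every vector $b$ arise in this way.

The closest earlier work that we know concerns Hebbian learning. Miller and MacKay [8] showed that multiplicative and subtractive normalization lead to different fixed points. Wiskott and Sejnowski [13] observed that a normalization inconsistent with the learning rule can work against the objective. Convergence is known for related simplex methods, such as regret matching$^+$ [1] and the Cauchy-Simplex [4]. These subtract a weighted mean from the gradient, which the shortcut does not do. Computational universality is known for online gradient descent on changing losses [3] and for learning in games [2]. Our universality result needs only one fixed, strongly convex quadratic.

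Our results are as follows, where $\kappa$ is the condition number.

- If the budget binds and $\kappa<(\sqrt n+1)/(\sqrt n-1)$, the method obeys a bound of the form proved in [10], but it tracks a ridge-regularized portfolio instead of the optimal one.
- An interior ridge portfolio can have $d$ unstable directions if and only if $\kappa>\coth^2\big(\operatorname{arcosh}(\sqrt n)/2d\big)$. The case $d=1$ shows that the first threshold is exact.
- For every $\kappa>1$ and every admissible step size, the method can exactly simulate any recurrent ReLU network, while clipping only one asset. Chaos and undecidability follow.

Section II gives the assumptions and describes the fixed points. Section III establishes the thresholds, and Section IV treats universality. Section V works through a three-asset example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

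### A. Theoretical Assumptions

Norms are Euclidean, and $\angle(x,y)\in[0,\pi]$ is the angle between two nonzero vectors. The first three assumptions are those of [10].

**Assumption 1.** Each $f(\cdot,\theta)$ is $G$-Lipschitz on $\Delta$.

**Assumption 2.** Each $f(\cdot,\theta)$ is $\lambda$-strongly convex and $L$-smooth on $\mathbb R^n$. We put $\kappa=L/\lambda$.

**Assumption 3.** For $x\in\Delta$, we have $\|\nabla_xf(x,\theta)-\nabla_xf(x,\theta')\|\le C_\theta\|\theta-\theta'\|$.

**Assumption 4 (binding budget).** The minimizer of $f(\cdot,\theta)$ over the orthant $\{x\ge0\}$ satisfies $\mathbf 1^\top x\ge1$.

The last assumption says that an investor with no budget constraint would invest at least the whole budget. Our positive result uses it, and our counterexamples hold despite it.

### B. Fixed Points and Regularities

For a fixed objective $f$ and step size $\eta>0$, write $\Phi(x)=\mathcal N(x-\eta\nabla f(x))$.

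**Lemma 1.** *A point $\bar x\in\Delta$ is fixed by $\Phi$ if and only if, for some $c>-1/\eta$,*

$$\nu:=\nabla f(\bar x)+c\bar x\ge0,\qquad \nu^\top\bar x=0. \tag{1}$$

*Under Assumptions 2 and 4, there is a solution with $c\ge0$.*

*Proof.* Write the normalizing sum as $1+\eta c$. The equation $(\bar x-\eta\nabla f(\bar x))_+=(1+\eta c)\bar x$, read coordinate by coordinate, is (1).

For $c\ge0$, condition (1) says that $\bar x$ minimizes $f+\frac c2\|\cdot\|^2$ over the orthant. That minimizer is continuous in $c$ and tends to $0$ as $c\to\infty$. Its entries sum to at least one at $c=0$, so they sum to one for some $c\ge0$. ∎

We call a solution of (1) with $c\ge0$ a *ridge portfolio*. It does not depend on $\eta$, and it is optimal over $\Delta$ when $c=0$. When $c>0$ it can be optimal only if its nonzero weights are all equal, since the gradient at the optimum is constant on the support.

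Given ridge portfolios $\bar x_t$ for the parameters $\theta_t$, and predictions $\hat\theta_t$, we use three regularities:

$$\bar{\mathcal P}=\sum_{t=2}^T\|\bar x_t-\bar x_{t-1}\|,\qquad P^\theta=\sum_{t=2}^T\|\theta_t-\hat\theta_t\|,\qquad \mathcal B=\sum_{t=1}^T\big(f_t(\bar x_t)-f_t(x_t^*)\big).$$

The second is the parameter prediction regularity of [10]. The third is the cumulative bias of the shortcut.

## III. Theoretical Results for Renormalized Descent

> **Algorithm 1: Predictive descent with clipping and renormalizing**
>
> Input: step size $\eta>0$ and $x_1\in\Delta$.
>
> For $t=1,\dots,T$: observe $\theta_t$, predict $\hat\theta_{t+1}$, and set
> $x_{t+1}=\mathcal N\big(x_t-\eta\nabla_xf(x_t,\hat\theta_{t+1})\big)$.
> If the argument of $\mathcal N$ has no positive entry, keep $x_t$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, that $\eta\le1/L$, and that*

$$q:=\sqrt n\,\frac{\kappa-1}{\kappa+1}<1 .$$

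*Then for each $\theta$ the map $\Phi$ has exactly one fixed point, which is a ridge portfolio. With $\rho=\eta\lambda(1-q)/(\pi\sqrt n)$, Algorithm 1 satisfies*

$$|\mathbf{Reg}_D-\mathcal B|\le G\sum_{t=1}^T\|x_t-\bar x_t\|\le\frac{\pi nG}{\rho}\Big(1+\bar{\mathcal P}+\frac{\eta C_\theta}{1-q}P^\theta\Big).$$

The next lemma takes the place of the contraction used in [10]. Renormalizing leaves angles unchanged, and clipping cannot increase an acute angle to a nonnegative vector. We therefore measure progress by the angle to $\bar x$.

**Lemma 2.** *Under the hypotheses of Theorem 1, let $\bar x$ be a ridge portfolio for $\theta$. Let $x^+$ be the result of one step from $x\in\Delta$ with prediction $\hat\theta$. Then $\|x-\bar x\|\le\sqrt n\,\angle(x,\bar x)$, and*

$$\angle(x^+,\bar x)\le(1-\rho)\,\angle(x,\bar x)+\frac{\pi\sqrt n\,\eta C_\theta}{1-q}\|\theta-\hat\theta\| .$$

Both results are proved in Appendix A. Two examples show the roles of the bias and of the budget.

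**Example 2.** Let $f(x)=\frac12\|x-(2,1)\|^2$. The optimum is $(1,0)$ and the ridge portfolio is $(2/3,1/3)$. Thus $\mathcal B=T/9$, even with a constant objective and perfect predictions.

**Example 3.** Let $b=0$ and $A=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top$ with $0<\epsilon<1$. Every vertex solves (1) with $c=-1$. So without Assumption 4, uniqueness fails for $\kappa$ arbitrarily close to one.

Unlike the guarantee for projected descent, Theorem 1 restricts the condition number. We now show that this restriction is necessary and determine what happens beyond it. For $1\le d\le n-1$, put

$$\kappa_d(n)=\coth^2\frac{\operatorname{arcosh}\sqrt n}{2d}.$$

If $\mathrm{Ch}_d$ is the Chebyshev polynomial of degree $d$, then $\kappa>\kappa_d(n)$ is equivalent to $\mathrm{Ch}_d\big(\frac{\kappa+1}{\kappa-1}\big)<\sqrt n$. In particular $\kappa_1(n)=(\sqrt n+1)/(\sqrt n-1)$, and $q<1$ means $\kappa<\kappa_1(n)$.

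**Theorem 2.** *Let $1\le d\le n-1$.*

1. *Let $f$ be $C^2$ and satisfy Assumption 2, and let $\eta\le1/L$. Let $\bar x$ be a ridge portfolio with positive entries. If the derivative of $\Phi:\Delta\to\Delta$ at $\bar x$ has at least $d$ eigenvalues of modulus at least one, then $\kappa>\kappa_d(n)$.*
2. *If $\kappa>\kappa_d(n)$, there is a Markowitz problem satisfying Assumptions 2 and 4 with the following properties for every $\eta\le1/L$. Its optimum has positive entries and is a ridge portfolio with $c=0$. The derivative of $\Phi$ there has $d$ eigenvalues greater than one. Moreover, $\Phi$ has another fixed point, from which the regret is linear.*

The proof is in Appendix B. Part 1 uses the polynomial argument familiar from the analysis of conjugate gradients.

Consider a constant objective whose orthant minimizer lies in $\Delta$, so that the shortcut has no bias. The two theorems say that the regret is always bounded when $\kappa<\kappa_1(n)$, and can be linear as soon as $\kappa>\kappa_1(n)$. For fixed $d$, we have $\kappa_d(n)-1\sim4(4n)^{-1/(2d)}$ as $n\to\infty$. For the 37 assets of [10], $\kappa_1\approx1.39$ and $\kappa_2\approx3.27$.

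## IV. Universality of Renormalized Descent

Since every threshold tends to one, large problems leave room for complicated dynamics even when they are very well conditioned. In this section the objective is constant and the predictions are exact, so Algorithm 1 is $x_{t+1}=\Phi(x_t)$.

A *network* is a recursion $s^{k+1}=(Ks^k+a)_+$ on $\mathbb R^N$, for $k\ge0$. An orbit is *admissible* if it stays in $[0,1]^N$ and its last coordinate either is always zero or has first nonzero value $1$. In the second case, the orbit *stops* at the step where this value appears. Any bounded family of nonnegative orbits becomes admissible after rescaling and appending a zero coordinate.

**Theorem 3.** *Fix $0<\lambda<L$, a step size $0<\eta\le1/L$, and a network. There exist $n$, a Markowitz problem on $n$ assets satisfying Assumptions 2 and 4, an integer $p$ and a linear functional $\ell$ with the following property. For each admissible orbit there is a start $x_1\in\Delta$, determined by $s^0$, such that:*

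1. *For every $i$ and every $k\ge1$ up to the stopping step,*
$$s_i^k=x_{t,n}/\ell(x_t)\quad\text{at time } t=(k-1)p+2^{i+1}.$$
2. *If the orbit stops, then $x_t$ equals the optimum for all large $t$.*
3. *If the orbit never stops, then $x_t$ does not converge and the regret is linear.*

*Only asset $n$ is ever clipped. If the given data are rational, the problem can be taken to have real algebraic entries, and $x_1$ is computable from a rational $s^0$.*

The difficulty is that a Hessian is symmetric, so it cannot by itself carry a signal in one direction. The normalizing sum supplies one nonsymmetric feedback channel. We pass the whole computation through this channel, by way of the scalar recursion

$$u_{t+1}=\Big(\sum_{j=1}^{d+1}\phi_ju_{t+1-j}-1\Big)_+\quad(t\ge1),\qquad \phi_1=\omega,\qquad\sum_{j=2}^{d+1}\phi_j=0. \tag{2}$$

**Lemma 3.** *Given a network and $\omega\in(0,1)$, there are a recursion (2), an even integer $p$ and $\alpha\in(0,1)$ with the following property. Each admissible orbit yields a solution with values in $[0,1]$, whose initial values $u_{1-d},\dots,u_1$ depend only on $s^0$. This solution vanishes at odd times and satisfies*

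$$u_{(k-1)p+2}=\alpha,\qquad u_{(k-1)p+2^{i+1}}=\alpha^2s_i^k$$

*up to the stopping step. If the orbit stops, then $u_t=0$ for all large $t$.*

**Lemma 4.** *Let $\eta\le1/L$ and $1-\eta L<\omega<1-\eta\lambda$. Given a recursion (2), there are a Markowitz problem satisfying Assumptions 2 and 4, a linear functional $\ell_0$ and $g>0$ with the following property. Every solution with values in $[0,1]$ yields an orbit of $\Phi$, in which $x_t$ is a fixed function of $u_{t-d},\dots,u_t$, such that*

$$u_t=x_{t,n}/\ell_0(x_t),\qquad gu_t/2\le x_{t,n}\le2gu_t .$$

*Only asset $n$ is clipped, and $x_t$ is optimal whenever $u_{t-d}=\dots=u_t=0$.*

Appendix C proves the lemmas and the theorem. Simulating a network with one delayed neuron is an existing idea. In [12] the delays have time-varying weights, while ours must be constant. Fiedler and Poláčik [5] used pole assignment through a nonlocal term to produce complicated dynamics in reaction-diffusion equations, and Lemma 4 uses pole assignment in a similar way.

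**Corollary 1.** *For all rational $0<\lambda<L$ and $0<\eta\le1/L$, there is one Markowitz problem, with algebraic entries and satisfying Assumptions 2 and 4, for which the following questions about an algebraic start $x_1$ are undecidable: whether the iterates converge, and whether the regret is bounded.*

*Proof.* Let $\mathrm{sat}(y)=y_+-(y-\mathbf 1)_+$. Siegelmann and Sontag [11] construct a recursion $\xi^{k+1}=\mathrm{sat}(K'\xi^k+a')$ with rational weights, together with a computable encoding of the inputs of a universal Turing machine as rational states $\xi^0$. One designated coordinate stays zero forever if the machine does not halt. If the machine halts, its first nonzero value is $1$.

Store $y_+$ and $(y-\mathbf 1)_+$ as separate coordinates, where $y=K'\xi+a'$. This gives a network whose relevant orbits are uniformly bounded. Rescale them into the unit cube, and append a coordinate that copies the designated one with a delay of one step. These orbits are admissible, and they stop exactly when the machine halts. Now apply Theorem 3. ∎

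**Example 4.** The tent map $\zeta\mapsto2\zeta-4(\zeta-\frac12)_+$ on $[0,1]$ is computed by a network with state $(\zeta,(\zeta-\frac12)_+,0)$. Hence, for every $\kappa>1$, a single Markowitz problem reproduces every orbit of this chaotic map.

## V. A Numerical Example

The starts in Theorem 3 are special, and the number of assets is large and depends on $\eta$. Divergence itself needs none of this. All numbers in the following example are exact. Take

$$A=\begin{pmatrix}30&1&7\\1&1&2\\7&2&5\end{pmatrix},\qquad x^*=\begin{pmatrix}0.96\\0.02\\0.02\end{pmatrix},\qquad b=Ax^*=\begin{pmatrix}28.96\\1.02\\6.86\end{pmatrix}.$$

The leading minors of $A$ are $30$, $29$ and $4$, so $A\succ0$. All correlations and returns are positive, and $x^*$ is the optimum.

**Proposition 1.** *For every $0<\eta\le0.9$ and every start $x_1\neq x^*$, the iterates do not converge and the regret is linear.*

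*Proof.* On $\Delta$ we have $-\nabla f(x)=Mx$, where

$$M=b\mathbf 1^\top-A=\begin{pmatrix}-1.04&27.96&21.96\\0.02&0.02&-0.98\\-0.14&4.86&1.86\end{pmatrix}.$$

The characteristic polynomial of $M$ is $s(s^2-0.84s+5.36)$. The first entry of $(I+\eta M)x$ is positive, so $\Phi$ is continuous on $\Delta$.

By Lemma 1, a fixed point has $(Mx)_i=cx_i$ on its support and $(Mx)_i\le0$ elsewhere. There are four cases.

- If $x_1=0$, then $(Mx)_1>0$, a contradiction.
- If $x_1>0$ and $x_3=0$, then $(Mx)_3\le0$ forces $x_2/x_1<0.03$. The first row then gives $c<0$, which contradicts $(Mx)_2>0$.
- If $x_1,x_3>0$ and $x_2=0$, then $r=x_3/x_1$ solves $21.96r^2-2.9r+0.14=0$, which has no real root.
- If all entries are positive, then $x$ is a real eigenvector of $M$, so $x=x^*$.

Thus $x^*$ is the only possible limit.

Points near $x^*$ are positive multiples of $x^*+\zeta$, with $\zeta$ in the invariant plane of the two complex eigenvalues. In a suitable norm on this plane, $I+\eta M$ multiplies lengths by $(1+0.84\eta+5.36\eta^2)^{1/2}>1$. Let $V\subset\Delta$ be a small neighborhood of $x^*$, consisting of positive vectors and defined by a bound on this norm of $\zeta$.

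Every orbit in $V$ other than $x^*$ eventually leaves $V$. If $\Phi(x)\in V$, then nothing was clipped, so applying $(I+\eta M)^{-1}$ shows that $x\in V$. Hence the orbit never returns. Strong convexity now gives linear regret. ∎

## VI. Conclusion

Replacing the projection by clipping and renormalizing changes both the target of gradient descent and its dynamics. With a binding budget and $\kappa<(\sqrt n+1)/(\sqrt n-1)$, the method tracks a ridge portfolio. Above this value, even an unbiased fixed point can repel. With enough assets, convergence is undecidable. The theorems of [10] concern the true projection and are unaffected, and we do not claim that these failures occur on the data used there.

Several questions remain. We do not know whether $\kappa<\kappa_2(n)$ forces convergence to some fixed point when the step size is small. Our construction makes no attempt to minimize the number of assets, and it would be interesting to know how few suffice for undecidability. It is also open which realistic covariance structures guarantee convergence.

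## References

[1] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. Preprint, 2025.

[2] G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. In *ACM Conference on Economics and Computation*, 2023.

[3] V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. In *Conference on Learning Theory*, 2019.

[4] J. Chok and G. M. Vasil. Convex optimization over a probability simplex. arXiv:2305.09046.

[5] B. Fiedler and P. Poláčik. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. *Proceedings of the Royal Society of Edinburgh A*, 115, 1990.

[6] E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2, 2016.

[7] H. Markowitz. Portfolio selection. *Journal of Finance*, 7, 1952.

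[8] K. D. Miller and D. J. C. MacKay. The role of constraints in Hebbian learning. *Neural Computation*, 6, 1994.

[9] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *IEEE Conference on Decision and Control*, 2016.

[10] R. Ravier and V. Tarokh. Prediction in online convex optimization for parametrizable objective functions. arXiv:1901.11500.

[11] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

[12] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, 12, 2021.

[13] L. Wiskott and T. Sejnowski. Constrained optimization for neural map formation: A unifying framework for weight growth and normalization. *Neural Computation*, 10, 1998.

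[14] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. In *Advances in Neural Information Processing Systems*, 2017.

## Appendix

### A. Proof of Theorem 1

We use two elementary facts. Points of $\Delta$ have norm between $1/\sqrt n$ and $1$. Also, for nonzero $y$ and $y+\xi$,

$$\angle(y+\xi,y)\le\pi\|\xi\|/\|y\|. \tag{3}$$

**Proof of Lemma 2.** Let $\vartheta=\angle(x,\bar x)\le\pi/2$. Write $\bar x=sx+v$ with $v\perp x$, so that $\|v\|=\|\bar x\|\sin\vartheta$. Summing coordinates gives $1-s=\mathbf 1^\top v$, and hence $x-\bar x=(\mathbf 1^\top v)x-v$.

The component of $\mathbf 1$ orthogonal to $x$ has squared norm $n-\|x\|^{-2}$. So $(\mathbf 1^\top v)^2\le(n-\|x\|^{-2})\|v\|^2$, which gives $\|x-\bar x\|^2\le n\|x\|^2\|v\|^2$. Therefore

$$\|x-\bar x\|\le\sqrt n\,\|\bar x\|\sin\vartheta. \tag{4}$$

This proves the first claim.

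Write $f=f(\cdot,\theta)$ and put $\alpha=\eta(L+\lambda)/2\in[\eta\lambda,1]$. By Assumption 2, the map $x\mapsto\nabla f(x)-\frac{L+\lambda}2x$ is $\frac{L-\lambda}2$-Lipschitz. With $c$ and $\nu$ as in (1), we obtain

$$x-\eta\nabla f(x)=y-\eta\nu,\qquad y=(1-\alpha)x+(\alpha+\eta c)\bar x+e,$$

where $\|e\|\le\alpha\frac{\kappa-1}{\kappa+1}\|x-\bar x\|$. Put $a=(\alpha+\eta c)\|\bar x\|\ge\alpha/\sqrt n$. Then (4) gives $\|e\|\le qa\sin\vartheta$. Since $\|y-e\|\ge\max(a,1/\sqrt n)$, it follows that

$$(1-q)/\sqrt n\le\|y\|\le1-\alpha+2a. \tag{5}$$

For a vector $w$, let $w_\parallel$ be its scalar component along $\bar x$ and $w_\perp$ its orthogonal part. Define

$$\Lambda(w)=w_\parallel\sin\vartheta-\|w_\perp\|\cos\vartheta=\|w\|\sin\big(\vartheta-\angle(w,\bar x)\big).$$

This function is concave, positively homogeneous and 1-Lipschitz. It satisfies $\Lambda(x)=0$ and $\Lambda(\bar x)=\|\bar x\|\sin\vartheta$. Hence $\Lambda(y)\ge(1-q)a\sin\vartheta$, and by (5),

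$$\sin\big(\vartheta-\angle(y,\bar x)\big)\ge\frac{(1-q)a}{1-\alpha+2a}\sin\vartheta\ge\frac{(1-q)\alpha}{2\sqrt n}\sin\vartheta\ge\rho\vartheta .$$

Thus $\angle(y,\bar x)\le(1-\rho)\vartheta$. For $\vartheta=0$ this holds because $e=0$.

Using $\hat\theta$ replaces $y$ by $\tilde y=y+\xi$, where $\|\xi\|\le\eta C_\theta\|\theta-\hat\theta\|$. Let $\Xi$ be the right side of the inequality to be proved. If $\Xi\ge\pi/2$, any point of $\Delta$ satisfies that inequality. Otherwise (5) shows that $\tilde y\ne0$, and (3) and (5) give $\angle(\tilde y,\bar x)\le\Xi<\pi/2$.

The vector $\nu$ is nonnegative and vanishes on the support of $\bar x$. So passing from $\tilde y$ to $(\tilde y-\eta\nu)_+$ does not decrease the inner product with $\bar x$ and does not increase the norm. The result is nonzero and makes an angle of at most $\Xi$ with $\bar x$. Renormalizing preserves this angle. ∎

**Proof of the theorem.** A ridge portfolio exists by Lemma 1. By Lemma 2 with $\hat\theta=\theta$, no other point is fixed.

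Put $\vartheta_t=\angle(x_t,\bar x_t)$. Lemma 2, the triangle inequality for angles, and (3) give

$$\vartheta_t\le(1-\rho)\vartheta_{t-1}+\pi\sqrt n\,\|\bar x_t-\bar x_{t-1}\|+\frac{\pi\sqrt n\,\eta C_\theta}{1-q}\|\theta_t-\hat\theta_t\| .$$

Summing over $t\ge2$ and using $\vartheta_1\le\pi/2$, we get

$$\rho\sum_{t=1}^T\vartheta_t\le\pi\sqrt n\Big(1+\bar{\mathcal P}+\frac{\eta C_\theta}{1-q}P^\theta\Big).$$

Now use $\|x_t-\bar x_t\|\le\sqrt n\,\vartheta_t$ and Assumption 1. ∎

### B. Proof of Theorem 2

The following change of coordinates is also used in Appendix C.

**Lemma 5.** *Let $r,\bar v\in\mathbb R^n$ satisfy $\|r\|^2=n$, $r^\top\bar v=1$ and $\|\bar v\|<1$. Then there is an orthogonal $U$ such that $Ur=\mathbf 1$ and $U\bar v\in\Delta$, with all entries of $U\bar v$ at least $(1-\|\bar v\|)/n$.*

*Proof.* Cauchy–Schwarz gives $\|\bar v\|\ge1/\sqrt n$. So for some $s\in[0,1)$, the point $x=se_1+(1-s)\mathbf 1/n$ has norm $\|\bar v\|$. Its first entry shows that $s\le\|\bar v\|$. The pairs $(r,\bar v)$ and $(\mathbf 1,x)$ have the same Gram matrix, so an orthogonal map takes one to the other. ∎

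**The derivative.** Let $W=I-\eta\nabla^2f(\bar x)$. Its spectrum lies in $[1-\eta L,1-\eta\lambda]\subset[0,1)$. The derivative of $\Phi$ at $\bar x$ is the restriction of $(1+\eta c)^{-1}(I-\bar x\mathbf 1^\top)W$ to $\mathbf 1^\perp$. The matrix determinant lemma gives

$$\det\big(z-(I-\bar x\mathbf 1^\top)W\big)=z\,\det(z-W)\,\varphi(z),\qquad \varphi(z)=\mathbf 1^\top(z-W)^{-1}\bar x .$$

The matrix $(I-\bar x\mathbf 1^\top)W$ has range in $\mathbf 1^\perp$. So its restriction to $\mathbf 1^\perp$ has characteristic polynomial $\det(z-W)\varphi(z)$.

**Part 1.** Since $c\ge0$, the hypothesis gives zeros $z_1,\dots,z_d$ of $\varphi$, counted with multiplicity, with $|z_i|\ge1$. In particular $\kappa>1$, since $\varphi$ has no zeros when $W$ is a multiple of the identity. Let $R(w)=\prod_i(z_i-w)$. By partial fractions,

$$\mathbf 1^\top Q(W)R(W)^{-1}\bar x=0\quad\text{for every polynomial $Q$ of degree less than $d$.} \tag{6}$$

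Put $\Theta=\mathrm{Ch}_d\big(\frac{\kappa+1}{\kappa-1}\big)$. A rescaled Chebyshev polynomial $H$ of degree $d$ satisfies $H(0)=1$ and $|H|\le1/\Theta$ on $[1/(\eta L),1/(\eta\lambda)]$. The polynomial $E(w)=(1-w)^dH(1/(1-w))$ has the same leading term as $R$. Applying (6) to $Q=R-E$ gives

$$1=\mathbf 1^\top\bar x=\mathbf 1^\top E(W)R(W)^{-1}\bar x .$$

For $w$ in the spectrum of $W$ we have $|z_i-w|\ge1-w$, so $|E(w)/R(w)|\le1/\Theta$. Therefore $\Theta\le\sqrt n\,\|\bar x\|<\sqrt n$, which is the claim.

**Part 2.** Let $1/a_0,\dots,1/a_d$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[1/L,1/\lambda]$. For numbers $s_1,\dots,s_d$, define $\gamma_j$ by

$$\sum_{j=0}^d\frac{\gamma_j}{s+a_j}=\frac{\prod_{i=1}^d(s-s_i)}{\prod_{j=0}^d(s+a_j)} .$$

Then $\sum_j\gamma_j=1$. When all the $s_i$ vanish, $\gamma_j=\prod_{l\ne j}a_j/(a_j-a_l)$. This is the value at $0$ of the $j$th Lagrange basis polynomial for the nodes $1/a_l$. These values alternate in sign, so interpolating the Chebyshev polynomial gives $\sum_j|\gamma_j|=\Theta<\sqrt n$.

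By continuity, $\Gamma:=\sum_j|\gamma_j|<\sqrt n$ for small, distinct, positive $s_i$. Set

$$r_j=\operatorname{sign}(\gamma_j)\sqrt{n|\gamma_j|/\Gamma},\qquad \bar v_j=\sqrt{\Gamma|\gamma_j|/n},$$

and pad both vectors with zeros to length $n$. Then $r_j\bar v_j=\gamma_j$, $\|r\|^2=n$ and $\|\bar v\|=\Gamma/\sqrt n<1$. With $U$ from Lemma 5, put

$$A=U\operatorname{diag}(a_0,\dots,a_d,\lambda,\dots,\lambda)U^\top,\qquad x^*=U\bar v,\qquad b=Ax^*.$$

The gradient vanishes at $x^*\in\Delta$. So Assumption 4 holds, and $x^*$ is an optimal ridge portfolio with $c=0$. Since $\varphi(1+\eta s)=\eta^{-1}\sum_j\gamma_j/(s+a_j)$, the numbers $1+\eta s_i>1$ are eigenvalues of the derivative.

Finally, consider

$$x'=(A+s_1I)^{-1}b=x^*-s_1(A+s_1I)^{-1}x^*\neq x^*.$$

Its entries sum to one, because $\sum_j\gamma_j/(s_1+a_j)=0$. They are positive when the $s_i$ are small, because $\|x'-x^*\|\le s_1/\lambda$ and Lemma 5 keeps the entries of $x^*$ away from zero. Also $\nabla f(x')=-s_1x'$. So $x'$ is a fixed point by Lemma 1, and it is not optimal. ∎

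### C. Proof of Theorem 3

**Proof of Lemma 3.** We first add a clock coordinate and duplicate the others. Let $\alpha\in(0,1)$ be small, and put $\Gamma_*=1+1/\alpha$. Define a matrix $\Gamma$ indexed by $\{0,\dots,2N\}$ as follows. Every diagonal entry equals $\Gamma_*$. For $1\le i,j\le N$,

$$\Gamma_{0N}=-\alpha^{-2},\qquad\Gamma_{i0}=\Gamma_{N+i,0}=\alpha^{-1}+\alpha a_i,\qquad\Gamma_{i,N+j}=\Gamma_{N+i,j}=K_{ij}-\Gamma_*\delta_{ij}.$$

All other entries are zero.

Let $Y^0=(\alpha,\alpha^2s^0,\alpha^2s^0)$ and $Y^{k+1}=(\Gamma Y^k-\mathbf 1)_+$. If $Y^k=(\alpha,\alpha^2s^k,\alpha^2s^k)$, direct substitution gives

$$Y^{k+1}=\big((\alpha-s_N^k)_+,\ \alpha^2s^{k+1},\ \alpha^2s^{k+1}\big).$$

So this form persists up to the stopping step. One step later the clock is zero. For small $\alpha$, the whole vector is zero from the following step on.

We now assign each coordinate a time slot. Put $t_i=2^{i+1}$ for $0\le i\le2N$. The differences $t_i-t_j$ with $i\ne j$ are distinct and nonzero. Let $S$ be $\Gamma_*$ plus the sum of the off-diagonal entries of $\Gamma$, and let $J=\lceil|S|\rceil+1$. Choose an even $p>2J+1+2t_{2N}$, put $d+1=p+t_{2N}$, and define

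$$\phi_{p+t_i-t_j}=\Gamma_{ij},\qquad\phi_1=\omega,\qquad\phi_3=\phi_5=\dots=\phi_{2J+1}=-S/J .$$

All other coefficients are zero. The definition is consistent because the diagonal of $\Gamma$ is constant, and it gives $\sum_{j\ge2}\phi_j=0$.

Set $u_{(k-1)p+t_i}=Y_i^k$ for $k\ge0$, and call these times *slots*. Set $u_t=0$ at all other times. The values up to time $1$ involve only $Y^0$. We check (2) at each time $t\ge2$.

Suppose first that $t=kp+t_i$ is a slot. All slots are even, so odd lags contribute nothing. Since $p>2t_{2N}$, the only slots that reach $t$ through a nonzero coefficient are $(k-1)p+t_j$, with coefficient $\Gamma_{ij}$. The right side of (2) is therefore $((\Gamma Y^k)_i-1)_+=Y_i^{k+1}$, as required.

Suppose now that $t$ is not a slot. At most $2(2N+1)$ slots lie among the preceding $d+1$ times. Below, $C$ depends only on $K$ and $a$.

- A slot other than a clock slot has value at most $\alpha^2$, and every coefficient is at most $C/\alpha$.
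- A clock slot has value at most $\alpha$. The lags $p+t_i-t_0$ lead from it to slots, so they do not lead to $t$. Every other coefficient is at most $C$.

Each term of the sum in (2) is thus at most $C\alpha$. For small $\alpha$ the sum is less than one, and the right side of (2) is zero. ∎

**Proof of Lemma 4.** We construct the system in an eigenbasis and then rotate it into asset coordinates.

*Step 1: a filter.* Fix $\epsilon>0$ such that $\omega\pm(\epsilon+\sqrt\epsilon)$ lie in $[1-\eta L,1-\eta\lambda]$. In particular $\epsilon<1-\omega$. Put

$$F(z)=\epsilon+\sum_{j=1}^d\phi_{j+1}z^{-j},$$

so that $F(1)=\epsilon$.

Let $\omega_0=\omega$, and let $\omega_1,\dots,\omega_d$ be further positive numbers, to be chosen. For a polynomial $B$ in $z^{-1}$ of degree at most $d$, put

$$\partial_iB=\frac{B(z)-B(\omega_i)}{z-\omega_i}.$$

This is again such a polynomial, and it has no constant term. Given $\delta,g\ge0$, let $m_1=\dots=m_d=-\delta$. Define $m_0$ by the first equation below, and seek $B$ solving the second:

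$$\epsilon+\sum_{i=0}^d\frac{m_i}{1-\omega_i}=-g,\qquad\epsilon B+\sum_{i=0}^dm_i\,\partial_iB=F. \tag{7}$$

Any solution has constant term $1$.

When $\delta=g=0$, we have $m_0=-\epsilon(1-\omega)$. The linear system for the remaining coefficients of $B$ is then triangular with diagonal entries $\epsilon/\omega$. So it has a unique solution $B^0$, which does not depend on $\omega_1,\dots,\omega_d$. Evaluating the equation at $z=1$ gives $\epsilon B^0(\omega)=F(1)$, that is, $B^0(\omega)=1$.

Choose $\omega_1,\dots,\omega_d$ within $\epsilon$ of $\omega$, distinct from each other and from $\omega$, with $B^0(\omega_i)>0$. For small $\delta>0$ and $g\ge0$, system (7) has a unique solution $B$, continuous in $(\delta,g)$. It satisfies $B(\omega_i)>0$, and $m_i<0$ for all $i$. Define

$$\beta_i=\sqrt{-m_i/B(\omega_i)},\qquad w_i=-\beta_iB(\omega_i),\qquad\bar v_i=\frac{\beta_i}{1-\omega_i},$$

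so that $w_i\beta_i=m_i$. As $\delta,g\to0$,

$$\|w\|^2\to\epsilon(1-\omega)<\epsilon,\qquad\|\bar v\|^2\to\epsilon/(1-\omega)<1 .$$

Fix $\delta>0$ so that $\|w\|^2<\epsilon$ and $\|\bar v\|<1$ at $g=0$, and hence for all small $g$.

*Step 2: pole assignment.* Let $\chi(z)=\prod_{i=0}^d(z-\omega_i)$. Define $\gamma_i$ by the first identity below:

$$1-\sum_i\frac{\gamma_i}{z-\omega_i}=\frac{(z-1)z^d}{\chi(z)},\qquad 1-\sum_i\frac{\gamma_iB(\omega_i)}{z-\omega_i}=\frac{(z-1)z^dB(z)}{\chi(z)}. \tag{8}$$

The second identity follows by comparing residues, since $(z-1)z^dB(z)$ is a monic polynomial of degree $d+1$. Multiplying the first by $B$ and comparing with the second gives

$$\sum_i\gamma_i\,\partial_iB=B-1. \tag{9}$$

Put $r_i=\gamma_i/\beta_i$. Then (8) at $z=1$ gives $r^\top\bar v=1$.

*Step 3: the orbit.* Let $z^{-1}$ act on sequences as the unit delay. Given a solution of (2), define

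$$h_t=gu_t,\qquad\sigma_t=1+(Bh)_t,\qquad v_{t,i}=\bar v_i+\beta_i\big((\partial_iB)h\big)_t .$$

These depend only on $u_{t-d},\dots,u_t$. The definition of $\partial_i$, identity (9) and system (7) give, respectively,

$$\begin{aligned}
v_{t+1,i}&=\omega_iv_{t,i}+w_ih_t+\beta_i\sigma_t,\\
\sigma_t&=r^\top v_t+h_t,\\
w^\top v_t+(\omega-\epsilon)h_t+\epsilon\sigma_t&=\sum_{j=1}^{d+1}\phi_jh_{t+1-j}-g .
\end{aligned} \tag{10}$$

The positive part of the last expression is $h_{t+1}$.

*Step 4: asset coordinates.* Choose $n$ with $n-1>\max(d+1,\|r\|^2)$ at $g=0$. The inequality persists for small $g$. Pad $v_t,\bar v,w,\beta$ with zeros to length $n-1$, and put $\omega_i=\omega$ in the new coordinates. Pad $r$ so that $\|r\|^2=n-1$. Equations (10) remain valid.

Let $U$ be given by Lemma 5 in dimension $n-1$. Uniformly over all solutions with values in $[0,1]$, we have $\|v_t-\bar v\|=O(g)$ and $|\sigma_t-1|=O(g)$. We may therefore fix $g>0$ so small that $Uv_t$ has positive entries and $\sigma_t\in[1/2,2]$. Define

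$$W=\begin{pmatrix}U\operatorname{diag}(\omega_i)U^\top&Uw\\(Uw)^\top&\omega-\epsilon\end{pmatrix},\qquad A=\frac{I-W}{\eta},\qquad b=\frac1\eta\binom{U\beta}{\epsilon}.$$

The matrix $W$ is symmetric and $\|W-\omega I\|\le\epsilon+\sqrt\epsilon$. So the spectrum of $A$ lies in $[\lambda,L]$.

Put $y_t=(Uv_t,h_t)$. By (10), $\mathbf 1^\top y_t=\sigma_t$ and $y_{t+1}=(Wy_t+\eta b\,\sigma_t)_+$, and only the last coordinate is clipped. Since $x-\eta\nabla f(x)=Wx+\eta b$, the points $x_t=y_t/\sigma_t$ form an orbit of $\Phi$. The bounds on $x_{t,n}=gu_t/\sigma_t$ follow from those on $\sigma_t$.

If $u_{t-d}=\dots=u_t=0$, then $x_t=x^*:=(U\bar v,0)$. Applying (10) to the zero solution gives $\nabla f(x^*)=(0,g/\eta)$. Thus $x^*\in\Delta$ minimizes $f$ over the orthant. It is optimal over $\Delta$, and Assumption 4 holds.

*Step 5: reading the signal.* The definition of $\partial_i$ gives

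$$\frac{z-1}{1-\omega_i}\,\partial_iB=\frac{B-B(\omega_i)}{1-\omega_i}-\partial_iB .$$

Multiply by $\gamma_i$ and sum over $i$. By (8) at $z=1$ and by (9), the right side becomes $(B-1)-(B-1)=0$. Hence $\sum_i\gamma_i\,\partial_iB/(1-\omega_i)=0$, and so

$$\sum_{i=0}^d\frac{r_iv_{t,i}}{1-\omega_i}=\sum_{i=0}^d\frac{\gamma_i}{(1-\omega_i)^2}=\frac1{\chi(1)}>0 .$$

The last equality is the derivative of the first identity in (8) at $z=1$. There is therefore a fixed linear functional $\ell_0$ with $\ell_0(y_t)=g$ for all $t$. It satisfies $x_{t,n}/\ell_0(x_t)=h_t/g=u_t$. ∎

**Proof of the theorem.** Choose $\omega\in(1-\eta L,1-\eta\lambda)$. Apply Lemma 3 and then Lemma 4, and put $\ell=\alpha^2\ell_0$. Parts 1 and 2 follow directly.

If the orbit never stops, then $x_{t,n}=0$ at all odd times, while $x_{t,n}\ge g\alpha/2$ once every $p$ steps. So the iterates do not converge. Since $x_n^*=0$, strong convexity gives regret at least $\lambda g^2\alpha^2/8$ once every $p$ steps. This proves part 3.

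When the data are rational, the parameters $\omega,\alpha,\epsilon,\omega_i,\delta,g$ can all be chosen rational. The remaining operations are field operations and square roots, including the construction of $U$ as a product of at most two reflections. The problem therefore has real algebraic entries. The start $x_1$ is a fixed linear-fractional function of $s^0$ with algebraic coefficients, so it is computable. ∎
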